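\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ldue}{\mathsf{L}^2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Vertical Thresholding of Warped Wavelets:\\
A Short Proof of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent copies of a pair $(X,Y)\in[0,1]\times[-M,M]$ whose
design distribution $G$ is known. A theorem of Brutti states that
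tree--structured thresholding in the wavelet basis warped by $G$ recovers the
regression function at the rate $(\log n/n)^{s/(2s+1)}$ in $\Ldue(G)$, in
probability and in mean square, without knowledge of the smoothness $s$. We
give a self--contained proof of about one page, with explicit constants. It
consists of a union bound, a count of the retained coefficients and an integral
for the discarded ones. The original paper contains two inequivalent
definitions of the residual to be thresholded. For the one used in its proof we
obtain the theorem over the whole range of parameters. For the one displayed
before its statement we show that the theorem is false in general, and we find
the exact range in which it holds.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08; secondary 62G20.

\noindent\textbf{Keywords and phrases:} Random design, Warped wavelets, Tree
thresholding, Adaptive estimation.

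\section{Introduction}\label{sec:intro}

Since the work of Donoho and Johnstone \cite{DJ}, discarding small empirical
wavelet coefficients has been a standard way to estimate a function of unknown
smoothness. Kerkyacharian and Picard \cite{KP04} adapted it to a random design
by composing the wavelets with the distribution function of the design.
A separate line of work exploits the tendency of large coefficients to line up
across scales, and retains each of them together with its ancestors. Such
\emph{vertical} rules appear in Cohen, Dahmen, Daubechies and DeVore
\cite{CDDD} for compression, in Averkamp and Houdr\'e \cite{AH} for denoising,
and in Binev, Cohen, Dahmen, DeVore and Temlyakov \cite{BCDDT} for piecewise
constant regression. Autin \cite{Autin} and Autin, Freyermuth and von Sachs
\cite{AFS} describe their maxisets for the quadratic risk under Gaussian noise.

Brutti \cite[Theorem 2.2]{Brutti} combines warping with a vertical rule, and
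states adaptive bounds for the excess probability and for the risk. His proof
follows \cite{BCDDT}. The empirical tree is joined with one oracle tree and
intersected with another, which splits the loss into four terms. One term is
handled by the tree approximation theorem of \cite{CDDD}, one by a deviation
bound for the estimator on a partition, and two by a further deviation bound
for the residuals that drive the refinement. A splitting into four terms also
underlies the deviation bounds of \cite{KP07} for term--by--term thresholding.

Here we do without these steps. We work on the single event that every
empirical coefficient is within a quarter of the threshold of its mean. On this
event the parent of a retained node lies in a deterministic tree, apart from
the first few nodes, and the size of that tree is bounded by hypothesis.
A discarded node has a small coefficient, and small coefficients can be summed
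without regard to their position. So no tree approximation theorem is needed,
the residuals are never compared with their theoretical values, and no
concentration inequality is applied to a partition.

The tools are classical, and our point is that they suffice. Arguing
deterministically once the noise is bounded in supremum norm is the method of
Donoho \cite{Donoho} and of Donoho, Johnstone, Kerkyacharian and Picard
\cite{DJKP}; see \cite{LHM} for a recent use with Haar trees and the empirical
norm. The bound on the small coefficients is the usual weak--$\ell^p$ estimate
\cite{CDKP,KP07}, which we reprove in one line. That a vertical rule discards
only what hard thresholding discards is also the basis of the comparison in
\cite[Proposition 5.1]{Autin}.

Section \ref{sec:rules} describes the estimator, including three points at
which the text of \cite{Brutti} has to be amended, and states the results.
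Section \ref{sec:disc} comments on them and Section \ref{sec:proofs} contains
the proofs.

\section{Vertical Rules in a Warped Basis}\label{sec:rules}

We observe a sample $\bz=\{(X_i,Y_i)\}_{i=1}^n$ of independent copies of
$(X,Y)\in[0,1]\times[-M,M]$, where we may take $M\ge1$. The target is
$f(x)=\Exp(Y\mid X=x)$. The distribution function $G$ of $X$ is known, and
$\|\cdot\|$ is the norm of $\Ldue(G)$. We assume $G$ continuous; this is the
identity $G(G^{-1}(y))=y$ used in \cite[Section 4.1]{Brutti}.

\subsection{Trees, Coefficients and Approximation Spaces}

A \emph{node} of level $\ell(I)=j\ge0$ is an interval
$I=[k2^{-j},(k+1)2^{-j})$ with $0\le k<2^j$, and $\cD_j$ is the set of these
nodes. The two halves $I^-,I^+$ of $I$ are its \emph{children}, $I$ is their
\emph{parent}, and $[0,1)$ is the \emph{root}. An extra index $\circ$ labels the
scaling function. Let $\{\psi_\circ\}\cup\{\psi_I\}$ be an orthonormal basis of
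$\Ldue([0,1],\mathrm{d}x)$ such that, for some $A\ge1$,
\begin{equation}\label{eq:sup}
\|\psi_\circ\|_\infty\le A,\qquad \|\psi_I\|_\infty\le A\,2^{\ell(I)/2}.
\end{equation}
The usual compactly supported wavelets, periodized or adapted to the boundary,
are of this kind, and nothing else about them will be used.

Since $G(X)$ is uniform and $G^{-1}(G(X))=X$ almost surely, the map
$w\mapsto w\circ G$ is an isometry of $\Ldue([0,1],\mathrm{d}x)$ onto $\Ldue(G)$.
The warped functions $\psi_I(G)$ therefore form an orthonormal basis of
$\Ldue(G)$. The coefficients of $f$, their estimates and the errors are
\[
d_I=\Exp\big[Y\psi_I(G(X))\big],\qquad
d_I(\bz)=\frac1n\sum_{i=1}^nY_i\,\psi_I(G(X_i)),\qquad
\Delta_I=d_I(\bz)-d_I .
\]
For $t>0$ consider the tree
\[
\cT(f,t)=\{I:\ |d_K|\ge t\ \text{for some node}\ K\subseteq I\}.
\]
For $\gamma,s>0$ and $p=(s+\frac12)^{-1}$, the spaces $\cA^\gamma$ and $\cB^s$
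of \cite{BCDDT,Brutti}, written in the warped basis, are defined by the
finiteness of
\begin{equation}\label{eq:spaces}
|f|_{\cA^\gamma}^2=\sup_{j\ge0}\,2^{2\gamma j}\!\sum_{\ell(I)\ge j}d_I^2,
\qquad
|f|_{\cB^s}^p=\sup_{t>0}\,t^p\card\cT(f,t).
\end{equation}

One may also define $\cB^s$ through the tree $\cT_\nu(f,t)$ obtained by
thresholding a residual $\nu_I$, where $\nu_I^2$ is the sum of the $d_K^2$ over
the children of $I$, or over all $K\subseteq I$. In both cases every node of
$\cT(f,t)$ other than the root has its parent in $\cT_\nu(f,t)$, so that
$\card\cT(f,t)\le1+2\card\cT_\nu(f,t)$. As $\cT(f,t)$ is empty for $t>\|f\|$,
either alternative hypothesis implies ours.

\subsection{The Algorithm and Its Rate of Convergence}

Fix $\gamma\ge\frac12$ and $\kappa>0$. Choose the threshold $\lambda$ and an
integer $J\ge1$ so that
\begin{equation}\label{eq:tuning}
\lambda=\kappa\sqrt{\frac{\log n}{n}},\qquad
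\tfrac12\lambda^{-1/\gamma}\le2^J\le2\lambda^{-1/\gamma}.
\end{equation}
We assume throughout that $n\ge3$ and $\lambda\le1$. This leaves out finitely
many sample sizes, for which one can return the zero function. Let $\cN$ consist
of $\circ$ and the nodes of level at most $J$, so that $\card\cN=2^{J+1}$. Our
estimators have the form
\begin{equation}\label{eq:est}
f_\bz=\sum_{I\in S}d_I(\bz)\,\psi_I(G),
\end{equation}
where $S\subseteq\cN$ depends measurably on the sample. Table \ref{tab:algo}
gives the choice made in \cite{Brutti}.

\begin{table}[ht]
\centering
\begin{tabular}{rp{0.82\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Algorithm:} \textsf{Vertical Thresholding in a
Warped Basis}}\\
\hline
1: & For each node $I$ with $\ell(I)<J$, put
$\nu_I(\bz)=\big(d_{I^-}(\bz)^2+d_{I^+}(\bz)^2\big)^{1/2}$.\\
2: & Mark those nodes for which $\nu_I(\bz)\ge\lambda$.\\
3: & Let $\cT(\bz)$ consist of the root and all nodes containing a marked
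node.\\
4: & Let $\Lambda(\bz)$ be the set of outer leaves, that is, of the nodes
outside $\cT(\bz)$ whose parent is in $\cT(\bz)$.\\
5: & \textbf{Return} \eqref{eq:est} with
$S=\{\circ\}\cup\cT(\bz)\cup\Lambda(\bz)$.\\
\hline
\end{tabular}
\caption{The procedure of \cite[Table 2]{Brutti}, with the conventions
explained in the text.}\label{tab:algo}
\end{table}

At three points we have followed the proof in \cite{Brutti} rather than its
displayed definitions.
\begin{itemize}
\item The last level is printed there as the \emph{smallest} $j$ with
$2^j\le\lambda^{-1/\gamma}$, whereas the proof needs
$2^J\asymp\lambda^{-1/\gamma}$. Condition \eqref{eq:tuning} allows rounding in
either direction.
\item The estimator is printed as a sum over $\Lambda(\bz)$. This has to mean
the expansion down to $\Lambda(\bz)$, as the use of nested projections in the
proof shows. A sum over the outer leaves alone would always miss $d_\circ$ and
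the coefficient of the root, and would be inconsistent.
\item The residual of step 1 is the one in the proof of
\cite[Lemma 4.1]{Brutti}. The one displayed in \cite[Section 2.2]{Brutti} sums
over the whole subtree below $I$. It gives a different estimator, which is
treated in Theorem \ref{teo:subtree}.
\end{itemize}

Only two properties of the set $S$ will matter:
\begin{itemize}
\item[(P1)] $S$ contains $\circ$ and every node $I$ with $\ell(I)<J$ and
$|d_I(\bz)|\ge\lambda$;
\item[(P2)] if $I\in S$ and $\ell(I)\ge2$, then the parent of $I$ contains a
node $K\in\cN$ with $|d_K(\bz)|\ge\lambda/2$.
\end{itemize}
The algorithm has both. The root is always retained, and if any other node of
$\cN$ has $|d_I(\bz)|\ge\lambda$, then its parent is marked; this gives (P1). In
(P2) the parent of $I$ is in $\cT(\bz)$ and is not the root. It therefore
contains a marked node, one of whose children $K$ has
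$|d_K(\bz)|\ge\lambda/\sqrt2$.

\begin{teo}[Adaptivity of vertical thresholding]\label{teo:main}
Let $\beta\ge0$, $\gamma\ge\frac12$ and $\kappa\ge4AM(\beta+5)$. Let $f_\bz$ be
the estimator of Table \ref{tab:algo}, or any estimator \eqref{eq:est}
satisfying \textup{(P1)} and \textup{(P2)}. For every $s>0$, if
$f\in\cA^\gamma\cap\cB^s$, then
\[
\Prob\Big\{\|f-f_\bz\|^2>C_f\,\lambda^{\frac{4s}{2s+1}}\Big\}\le2n^{-\beta-3}
\qquad\text{and}\qquad
\Exp\|f-f_\bz\|^2\le(C_f+1)\,\lambda^{\frac{4s}{2s+1}},
\]
where $C_f=1+4^\gamma|f|_{\cA^\gamma}^2+(6+2/s)\,|f|_{\cB^s}^p$.
\end{teo}

Since $\lambda^{4s/(2s+1)}$ is a constant multiple of $(\log n/n)^{2s/(2s+1)}$,
this gives both conclusions of \cite[Theorem 2.2]{Brutti}, with a constant
$\kappa$ that depends on neither $f$, $s$ nor $\gamma$.

The second result is not needed for the first. It shows that the choice of
residual cannot be left open. Let $\bar f_\bz$ be the output of Table
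\ref{tab:algo} when step 1 uses
\begin{equation}\label{eq:subtree}
\bar\nu_I(\bz)^2=\sum_{K\subseteq I,\ \ell(K)\le J}d_K(\bz)^2 .
\end{equation}

\begin{teo}[Exact range for whole--subtree residuals]\label{teo:subtree}
Let $\gamma\ge\frac12$ and $s>0$.
\begin{itemize}
\item[\textup{(i)}] If $s\le\gamma-\frac12$, then Theorem \ref{teo:main} holds
for $\bar f_\bz$ at this value of $s$, with the same constants.
\item[\textup{(ii)}] If $s>\gamma-\frac12$, take the Haar basis, $X$ uniform, and
$Y$ a fair random sign independent of $X$. Then $f=0\in\cA^\gamma\cap\cB^s$, and
for every $\kappa>0$,
\[
\lambda^{-\frac{4s}{2s+1}}\,\|f-\bar f_\bz\|^2\longrightarrow\infty
\quad\text{in probability.}
\]
\end{itemize}
\end{teo}

The proof applies unchanged if the term $K=I$ or the restriction $\ell(K)\le J$
is dropped from \eqref{eq:subtree}.

\section{Discussion}\label{sec:disc}

The two properties have separate roles: (P1) controls the bias and (P2) the
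number of retained coefficients. They also hold for ordinary hard thresholding,
and for the rule of \cite{AH,Autin} that keeps each large coefficient with its
ancestors. Theorem \ref{teo:main} thus covers the warped versions of these rules
too. Moreover, $\cA^\gamma\subseteq\cA^{1/2}$ for $\gamma\ge\frac12$, so one can
always run them with $\gamma=\frac12$.

The residual \eqref{eq:subtree} violates (P2), because many small noisy
coefficients can together exceed the threshold. If one wishes to pool energy
over whole subtrees, it is enough to restrict the sum in \eqref{eq:subtree} to
the terms with $|d_K(\bz)|\ge\lambda/2$. Then (P1) and (P2) are immediate, and
Theorem \ref{teo:main} applies for all $s>0$.

As in \cite{Brutti}, the design must be known, since our argument starts from
Parseval's identity in a deterministic basis. For unknown designs we refer to
\cite{BCDDT,KP07}.

\section{Proofs for Section \ref{sec:rules}}\label{sec:proofs}

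\subsection{Proof of Theorem \ref{teo:main}}\label{sec:mainproof}

Write $b=|f|_{\cB^s}^p$, and note that $2-p=4s/(2s+1)$ and
$\lambda^2\le\lambda^{2-p}$. Since $\gamma\ge\frac12$, $\lambda\le1$ and
$\kappa\ge2$, we have $2^{J+1}\le4\lambda^{-2}\le n/\log n$. Together with
\eqref{eq:sup}, this gives
\begin{equation}\label{eq:size}
\card\cN\le n,\qquad
|Y\psi_I(G(X))|\le AM\sqrt{n/\log n}\quad\text{for }I\in\cN .
\end{equation}
The only probabilistic input is the next lemma, proved in Section
\ref{sec:lemproof}.

\begin{lem}\label{lem:event}
The event $\Omega=\{|\Delta_I|\le\lambda/4\text{ for all }I\in\cN\}$ satisfies
$\Prob(\Omega^c)\le2n^{-\beta-3}$.
\end{lem}

By Parseval's identity,
\[
\|f-f_\bz\|^2\le\sum_{I\in S}\Delta_I^2
+\sum_{I\notin S,\ \ell(I)<J}d_I^2+\sum_{\ell(I)\ge J}d_I^2
=e_1+e_2+e_3 .
\]
Suppose that $\Omega$ occurs.

\emph{Retained coefficients.} By (P2), every $I\in S$ of level at least $2$ has
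its parent in $\cT(f,\lambda/4)$. There are at most four other indices in $S$,
so $\card S\le4+2b(\lambda/4)^{-p}$ and
\[
e_1\le(\lambda/4)^2\card S\le(1+2b)\,\lambda^{2-p}.
\]

\emph{Discarded coefficients.} By (P1), every node occurring in $e_2$ has
$|d_I|\le2\lambda$. At most $bt^{-p}$ nodes have $|d_I|\ge t$, because they all
lie in $\cT(f,t)$. Hence
\[
e_2\le\sum_{I:\,|d_I|\le2\lambda}\int_0^{|d_I|}2t\,\mathrm{d}t
\le\int_0^{2\lambda}2b\,t^{1-p}\,\mathrm{d}t
=\frac{2b\,(2\lambda)^{2-p}}{2-p}\le\Big(4+\frac2s\Big)b\,\lambda^{2-p}.
\]

\emph{Fine scales.} By \eqref{eq:spaces} and \eqref{eq:tuning},
$e_3\le2^{-2\gamma J}|f|_{\cA^\gamma}^2\le4^\gamma|f|_{\cA^\gamma}^2\lambda^2$.

Adding up, $\|f-f_\bz\|^2\le C_f\lambda^{2-p}$ on $\Omega$, and Lemma
\ref{lem:event} yields the bound in probability.

For an arbitrary sample, \eqref{eq:size} gives $e_1\le n(2AM\sqrt n)^2$, while
$e_2+e_3\le\|f\|^2\le M^2$. The contribution of $\Omega^c$ to the risk is thus
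at most $5A^2M^2n^2\,\Prob(\Omega^c)\le10A^2M^2/n\le\lambda^2$. This yields the
bound in expectation. \qed

\subsubsection{Proof of Lemma \ref{lem:event}}\label{sec:lemproof}

We use the exponential Markov inequality. Put $\tau=\sqrt{\log n/n}$ and
$\theta=\tau/(AM)$. Fix $I\in\cN$ and a sign, and let
$U=\pm\theta\,Y\psi_I(G(X))$. Then $|U|\le1$ by \eqref{eq:size}, and
$\Exp U^2\le\theta^2M^2\le\tau^2$ because $\|\psi_I(G)\|=1$. As
$e^u\le1+u+u^2$ for $|u|\le1$, we get $\Exp e^{U}\le\exp(\Exp U+\tau^2)$. By
independence,
\[
\Prob\{\pm\Delta_I>\lambda/4\}\le\exp\big(n\tau^2-n\theta\lambda/4\big)
=n^{1-\kappa/(4AM)}\le n^{-\beta-4}.
\]
Now sum over the two signs and the at most $n$ indices. \qed

\subsection{Proof of Theorem \ref{teo:subtree}}

(i) Property (P1) still holds. In Section \ref{sec:mainproof}, (P2) was used only
to bound $e_1$ on $\Omega$. Now $1/\gamma\le p$, so on $\Omega$ we have directly
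$e_1\le(\lambda/4)^2\,2^{J+1}\le\lambda^{2-1/\gamma}\le\lambda^{2-p}$.

\medskip\noindent
(ii) We show that almost all the noise at a level slightly coarser than $J$ is
retained. Choose an integer $m$ with $(\log n)^2\le2^m<2(\log n)^2$, and put
$j=J-m$. Both $m$ and $j$ tend to infinity. Take $n$ so large that $0\le j<J$,
$2^J\le n$ and $n\lambda^2\le2^{m-1}$.

For a set $B$ of nodes of a common level at most $J$, let
$H(x,x')=\sum_{K\in B}\psi_K(x)\psi_K(x')$ and
\[
Q_B=n\sum_{K\in B}d_K(\bz)^2
=\frac1n\sum_{i}H(X_i,X_i)+\frac2n\sum_{i<i'}Y_iY_{i'}H(X_i,X_{i'}).
\]
The summands on the right are pairwise uncorrelated, since the $Y_i$ are
independent fair signs, independent of the design. Orthonormality gives
$\Exp H(X_1,X_1)=\Exp[H(X_1,X_2)^2]=\card B$. Haar functions of one level have
disjoint supports, so $0\le H(x,x)\le2^J\le n$, and hence
$\Var H(X_1,X_1)\le n\card B$. It follows that
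\begin{equation}\label{eq:moments}
\Exp Q_B=\card B,\qquad\Var Q_B\le3\card B .
\end{equation}

Let $S$ be the set retained by $\bar f_\bz$. For $I\in\cD_j$, let $B$ be the set
of its $2^m$ descendants of level $J$. If $I\notin S$, then $I$ is not marked,
so $Q_B\le n\bar\nu_I(\bz)^2<n\lambda^2\le2^{m-1}$. By \eqref{eq:moments} and
Chebyshev's inequality, $\Prob\{I\notin S\}\le12\cdot2^{-m}$. Also
$\Exp Q_{\{I\}}^2\le4$ by \eqref{eq:moments}, so the Cauchy--Schwarz inequality
gives
\[
\Exp\Big[2^{-j}\sum_{I\in\cD_j\setminus S}Q_{\{I\}}\Big]
\le2\,(12\cdot2^{-m})^{1/2}\longrightarrow0 .
\]
On the other hand, $2^{-j}Q_{\cD_j}\to1$ in probability, again by
\eqref{eq:moments}. Therefore, with probability tending to one,
\[
\|f-\bar f_\bz\|^2\ge\frac1n\sum_{I\in\cD_j\cap S}Q_{\{I\}}
\ge\frac{2^{j-1}}{n}\ge\frac{\lambda^{2-1/\gamma}}{8\kappa^2(\log n)^3}.
\]
Since $s>\gamma-\frac12$ means $p<1/\gamma$, the last quantity divided by
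$\lambda^{2-p}$ tends to infinity. \qed

\end{document}
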